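# A complexity dichotomy for the Distance Critical Node Problem over trees and graphs with bounded tree-width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Distance Critical Node Problem with unit pair weights and a computable, non-increasing distance function $f$ with non-negative rational values. If $f$ is eventually constant, the problem is polynomial over graphs with bounded tree-width, for arbitrary positive integer edge weights and deletion costs. For every other $f$, it is not polynomial even over unweighted trees, unless FPT = W[1]. For the function that counts the pairs within distance $l$, our algorithm performs $n^{\mathcal O(l)^t}$ operations at tree-width $t$. For large $l$, an exponent $\Omega(l)^t$ is necessary under the Exponential Time Hypothesis. We also prove NP-completeness over unweighted trees for $f(d)=1/d$, which answers a question of Aziz, Gaspers and Najeebullah.

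**Keywords:** Critical Node Problem, Dichotomy, Tree-width, Hosoya polynomial, Inverse geodesic length, Dynamic Programming.

## 1 Introduction

The Critical Node Problem (CNP) asks which nodes should be removed from a network, within a budget, so that few pairs of nodes stay connected. In many social and communication networks a long connection is worth less than a short one. This motivated Veremyev, Prokopyev and Pasiliao [15] to introduce the Distance Critical Node Problem (D-CNP).

An instance consists of an undirected graph $G=(V,E)$ with $n\ge2$ nodes, positive integer *edge weights* $w_{ij}$, positive integer *deletion costs* $k_i$ and a budget $K$. Writing $d_{ij}$ for the distance between $i$ and $j$ in $G-S$, the problem is

$$\min_{S\subseteq V}\ C(G-S):=\sum_{\{i,j\}\subseteq V\setminus S} f(d_{ij})\qquad\text{subject to}\quad \sum_{i\in S}k_i\le K. \tag{1}$$

A *distance function* $f$ is a non-increasing map from the positive integers to the non-negative rationals, extended by $f(\infty)=0$. The decision version, D-CNP$_D$, asks whether the optimum is at most a target $Z$. An instance is *unweighted* if all $w_{ij}$ and $k_i$ equal 1. All pairs have unit weight in (1). With general pair weights the CNP is already NP-hard over trees [8].

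The CNP is the case $f(d)=1$ for all finite $d$. It is polynomial over trees [8] and over graphs with bounded tree-width [1]. Recent parameterised results can be found in [14], and a stochastic variant is NP-hard over trees [12].

The work closest to ours is by Aringhieri, Grosso, Hosteins and Scatamacchia [3], who analysed three classes of functions:

- *Class 1*: $f(d)=1$ for $d\le l$, and $f(d)=0$ for $d>l$.
- *Class 2*: $f(d)=M-d$, where $M$ is given with the instance and bounds all finite distances.
- *Class 3*: $f(d)=p^d$, where $0<p<1$.

Their main tractability result is that Class 1 is polynomial for fixed $l$. The running time is $n^{\mathcal O(l)}$ over trees and $n^{\mathcal O(l^2)}$ over series-parallel graphs. Over trees with unit deletion costs, they also obtained a pseudo-polynomial algorithm for Class 2 and an additive approximation for Class 3. They asked whether their results extend to bounded tree-width, and whether Class 2 with arbitrary edge weights is polynomial over trees.

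For $f(d)=1/d$, the unweighted problem is known as MinIGL (minimum inverse geodesic length). Aziz, Gaspers and Najeebullah [5] asked for its complexity over trees. Gaspers and Lau [10] gave a $2^{\mathcal O((n\log n)^{5/6})}$ algorithm and left the question open. We are not aware of an earlier hardness result over unweighted trees for any distance function.

We extend the result of [3] on Class 1 to every tree-width, and we determine all the functions for which such a result can hold. Call $f$ *eventually constant* if, for some $l\ge1$, we have $f(d)=f(l+1)$ for all finite $d>l$. Both the CNP and Class 1 are of this type.

**Theorem 1:** Let $f$ be a computable distance function.

(a) If $f(d)=f(l+1)$ for all finite $d>l$, where $l\geq 1$, then the D-CNP over graphs with tree-width at most $t\ge1$ can be solved with $n^{\mathcal O(t(l+2)^t)}$ arithmetic operations.

(b) If $f$ is not eventually constant, then D-CNP$_D$ has no polynomial time algorithm over unweighted trees, unless FPT = W[1].

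The exponent in (a) is $\mathcal O(l)^t$. The next theorem matches it under the Exponential Time Hypothesis (ETH). In particular, the orders $l$ and $l^2$ of the exponents in [3] are optimal.

**Theorem 2:** Assume ETH. There are constants $\gamma>0$ and $l_0$ such that, for every $t\ge1$ and $l\ge l_0$, no algorithm solves the unweighted instances of Class 1 with threshold $l$ and tree-width at most $t$ in time $\mathcal O(n^{(\gamma l)^t})$.

For the usual distance functions we obtain NP-completeness.

**Theorem 3:** D-CNP$_D$ is NP-complete over unweighted trees in each of the following cases: $f(d)=1/d$; Class 3 with any fixed rational $p$; Class 1 with $l$ given in the input.

Finally, we solve Class 2 over trees with arbitrary edge weights in $\mathcal O((K+1)^2n^3)$ operations. This is polynomial for unit deletion costs and answers the second question of [3]. Class 2 lies outside Theorem 1 because $M$ varies with the instance.

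Section 2 contains two tools shared by the reductions. Section 3 treats trees and Section 4 treats bounded tree-width. Section 5 lists some open questions.

## 2 D-CNP with a restricted set of deletable nodes

We first show that an unweighted instance can simulate undeletable nodes. Assume $f(1)>0$. Let $G$ be an unweighted graph with $n$ nodes, including distinguished nodes $u_1,\dots,u_N$, and let $1\le k\le N$. For $A\subseteq\{1,\dots,N\}$, write

$$G_A:=G-\{u_i:i\notin A\}.$$

Set $\kappa=N-k$ and $r=\kappa+(\kappa+1)n^4$. Build $G'$ by joining each $u_i$ to the centres of $r$ new stars, each with $n^2$ leaves. An isolated star of this kind has cost $\alpha=n^2f(1)+\binom{n^2}{2}f(2)$, and

$$\binom n2 f(1)<\alpha\le n^4f(1). \tag{2}$$

**Proposition 1:** The unweighted instance $G'$ with budget $K=\kappa+kr$ has optimal value $\kappa r\alpha+\min_{|A|=k}C(G_A)$.

*Proof.* Given $A$ with $|A|=k$, delete $u_i$ for $i\notin A$, and delete the $r$ centres adjacent to $u_i$ for $i\in A$. This uses $K$ deletions and gives the value $\kappa r\alpha+C(G_A)$. By (2), this is less than $(\kappa r+1)\alpha$.

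Now let $S$ be optimal and put $S_0=S\cap V(G)$. At least $Nr-(K-|S_0|)=\kappa r-\kappa+|S_0|$ stars are disjoint from $S$, and each contributes $\alpha$. Hence $|S_0|\le\kappa$.

Suppose that $S$ contains fewer than $\kappa$ distinguished nodes. Then at least $(\kappa r-\kappa)-(\kappa-1)r=(\kappa+1)n^4$ of the intact stars are adjacent to a surviving $u_i$. Each of these edges contributes a further $f(1)$. By (2), the total is at least $(\kappa r-\kappa)\alpha+(\kappa+1)\alpha=(\kappa r+1)\alpha$, a contradiction.

Thus $G-S_0=G_A$ for some $A$ with $|A|=k$, and the value of $S$ is at least $\kappa r\alpha+C(G_A)$. □

The graph $G'$ has $\mathcal O(n^8)$ nodes and does not depend on $f$. It is a tree if $G$ is a tree. For $t\geq1$, it has tree-width at most $t$ if $G$ does.

**The source problem.** All our reductions but one start from the following problem, which we call *Vector Sum*. We are given $N=4m$ vectors $a_1,\dots,a_N\in\{0,1\}^m$, at most five of which have a 1 in any given coordinate, and a target $a_0\in\{0,\dots,5\}^m$. The question is whether $\sum_{i\in A}a_i=a_0$ for some set $A\subseteq\{1,\dots,N\}$ of size $k=2m$.

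This is the intermediate problem in the textbook reduction from 3-SAT to Subset Sum (see [6]). Take a coordinate with target 1 for each variable, and one with target 3 for each clause. Each literal gives the indicator vector of its variable and of the clauses containing it. Each clause gives two copies of its unit vector. The formula is satisfiable exactly when some of these $2m$ vectors sum to the target. Adding $2m$ zero vectors allows us to require $|A|=2m$.

Vector Sum is therefore NP-complete. Under ETH, the sparsification lemma [13] gives a constant $\delta_0>0$ such that it cannot be solved in time $\mathcal O(2^{\delta_0m})$. Notice that no carry occurs in $\sum_{i\in A}a_i$ when a block of coordinates is read as a number in base 6.

## 3 D-CNP over trees

### 3.1 Trees with a prescribed distribution of distances

The Hosoya polynomial [11] of a graph is $H=\sum z^{d_{ij}}$, where the sum runs over the connected pairs of distinct nodes. Replacing each $z^d$ by $f(d)$ gives the objective value. We construct a tree in which $H$ depends on the surviving distinguished nodes through a square. The same construction then serves every $f$.

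Write $\|P\|$ for the sum of the absolute values of the coefficients of $P$. Let $P_1,\dots,P_N,Q_1,\dots,Q_N\in\mathbb Z[z]$ have degree at most $\delta$ and norm at most $\mu$, where $\delta$ and $\mu$ are positive integers. Let $1\le k\le N$, and put

$$D=\delta+6,\qquad \sigma=2N(2D-3),\qquad Y_1=z+\dots+z^D,\qquad Y_2=z^2+\dots+z^D.$$

For a positive integer $\Lambda$, define

$$\Theta=(2\sigma+1)Y_1+2\sigma\Lambda Y_2,\qquad U=1+\Theta+Y_1+2\mu Y_2,\qquad \Gamma=1+z+\Theta+(k-1)z^2U,$$

$$\tau_i=2z^{10}(P_i^2+Q_i)-2z^4P_i\Gamma. \tag{3}$$

All exponents of $\tau_i$ lie between 4 and $2D$. Moreover, $\|\tau_i\|\le2\mu^2+2\mu+2\mu\Gamma(1)=c_0+c_1\Lambda$. Here $c_0$ and $c_1$ are positive integers, independent of $\Lambda$ and polynomially bounded in $N,\delta,\mu$. We choose $\Lambda=c_0+c_1$, so that $\|\tau_i\|\le\Lambda^2$.

Every integer between 0 and $\Lambda^2$ equals $\Lambda\cdot c'+1\cdot c''$ for some $c',c''\in\{0,\dots,\Lambda\}$. We can therefore write each $\tau_i$ as a sum of exactly $2(2D-3)$ *terms* $\pm\alpha\beta$, where $\alpha$ and $\beta$ are monomials with coefficient in $\{0,\dots,\Lambda\}$ and exponent in $\{2,\dots,D\}$. There are $\sigma$ terms altogether.

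A *branch* at a node $u$ is a path of $D$ new nodes hanging from $u$, possibly with extra leaves at depths $2,\dots,D$ below $u$. Its *profile* is the sum of $z^{\text{depth}}$ over its nodes, $u$ excluded. Any polynomial $Y_1+X$, where $X$ has non-negative integer coefficients and exponents in $\{2,\dots,D\}$, is the profile of a branch.

A term $\pm\alpha\beta$ is represented by two branches, in one of two forms:

- *split*, with profiles $Y_1+\alpha$ and $Y_1+\beta$;
- *joined*, with profiles $Y_1+\alpha+\beta$ and $Y_1$.

The two profiles have the same sum in both forms. Their product is larger by $\alpha\beta$ in the split form.

The tree $\mathcal T$ has a root with children $u_1,\dots,u_N$. Every $u_i$ carries the following branches.

1. Two branches for each of the $\sigma$ terms. A term $+\alpha\beta$ of $\tau_j$ is split at $u_j$ and joined at all other $u_i$. A term $-\alpha\beta$ of $\tau_j$ is joined at $u_j$ and split at all other $u_i$.
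2. One branch with profile $Y_1+2\sigma\Lambda Y_2-\sum(\alpha+\beta)$, where the sum runs over all $\sigma$ terms.
3. One branch with profile $Y_1+2\mu Y_2+2z^4P_i$.

The bounds on coefficients and degrees ensure that these branches exist.

**Proposition 2:** The tree $\mathcal T$ has depth $\delta+7$ and is built in time polynomial in $N,\delta,\mu$. There is a polynomial $H_0$ such that, for every $A$ with $|A|=k$,

$$H(\mathcal T_A)=H_0+2z^{10}\Big[\Big(\sum_{i\in A}P_i\Big)^2+\sum_{i\in A}Q_i\Big]. \tag{4}$$

*Proof.* The first statement is immediate from the construction.

The profiles of the branches of types 1 and 2 at $u_i$ sum to $\Theta$. Changing the form of a term affects the sum of their pairwise products only through the product of its own two branches. Hence this sum equals $E+\tau_i$, with $E$ independent of $i$. The whole subtree at $u_i$, with $u_i$ included, has profile $U_i=U+2z^4P_i$.

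Pairs lying inside a single branch contribute the same amount for every $A$. The other connected pairs contribute:

- $(U_i-1)+zU_i$ for each $i\in A$, from $u_i$ paired with its descendants and from the root paired with the subtree at $u_i$;
- $E+\tau_i+\Theta(Y_1+2\mu Y_2+2z^4P_i)$ for each $i\in A$, from different branches at $u_i$;
- $z^2U_iU_j$ for each pair $i<j$ in $A$.

Since $|A|=k$, their sum equals, up to a polynomial independent of $A$,

$$\sum_{i\in A}(2z^4P_i\Gamma+\tau_i)+4z^{10}\sum_{i<j\in A}P_iP_j.$$

Substituting (3) gives (4). □

Let $L$ be the linear functional on $\mathbb Q[z]$ with $L(z^d)=f(d+10)$. Given one more integer polynomial $P_0$, of degree at most $\delta$ and norm at most $\mu$, put

$$\Phi(A)=L\Big(\Big(\sum_{i\in A}P_i-P_0\Big)^2+\sum_{i\in A}Q_i\Big). \tag{5}$$

**Corollary 1:** Assume $f(1)>0$. In time polynomial in $N,\delta,\mu$ one can build an unweighted tree instance with optimal value $Z+2\min_{|A|=k}\Phi(A)$. Within the same time one can express $Z$ as an integer combination of values $f(d)$ with $d=\mathcal O(\delta)$.

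*Proof.* Apply Proposition 2 with $Q_i-2P_0P_i$ in place of $Q_i$, and then apply Proposition 1. The polynomial $H_0$ is found by computing $H(\mathcal T_A)$ for one set $A$. □

It remains to encode hard problems in the question whether $\Phi(A)\le0$ for some $A$ of size $k$.

### 3.2 Inverse distance: $f(d)=1/d$

For this function, $L(P)=\int_0^1x^9P(x)\,dx$. Hence $L(P^2)>0$ for every $P\ne0$.

**Proposition 3:** D-CNP$_D$ with $f(d)=1/d$ is NP-complete over unweighted trees.

*Proof.* The denominator of an objective value divides $n!$, so the problem is in NP. Given an instance of Vector Sum, let $P_i$ have coefficient vector $a_i$ for $i=0,\dots,N$, and let all $Q_i$ be zero. Then $\Phi(A)\le0$ if and only if $\sum_{i\in A}a_i=a_0$. Degrees and norms are $\mathcal O(m)$, so Corollary 1 gives a polynomial reduction. □

### 3.3 Class 3 and other functions of finite rank

The *rank* of $f$ is the rank of the bilinear form $(P,Q)\mapsto L(PQ)$. Equivalently, it is the dimension over $\mathbb Q$ of the span of the sequences $(f(10+j+d))_{d\ge0}$ for $j\ge0$. Class 3 has rank one.

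Fix a function $f$ of finite rank that is not eventually constant. Let $g(d)=f(d)-\lim_{e\to\infty}f(e)$. This function is positive and non-increasing. We first derive a recurrence for $g$ with small coefficients.

The rational sequences $\Delta_j=(f(10+j+d)-f(11+j+d))_{d\ge0}$ span a space of finite dimension, and $\Delta_0\ne0$. Let $\rho$ be the first index such that $\Delta_\rho$ lies in the span of $\Delta_0,\dots,\Delta_{\rho-1}$. This span is invariant under shifts, so it contains every $\Delta_j$.

The sequences $\Delta_j$ tend to zero entrywise as $j$ grows. Their coordinates in the basis $\Delta_0,\dots,\Delta_{\rho-1}$ are fixed linear functions of finitely many entries, so they also tend to zero. We can thus fix $s\ge\rho$ and rationals $\gamma_j$ with $\Delta_s=\sum_{j<\rho}\gamma_j\Delta_j$ and $\sum|\gamma_j|\le1/2$. Summing the entries of this identity from a given index onwards yields

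$$g(d+s)=\sum_{j<\rho}\gamma_j\,g(d+j)\le\tfrac12g(d)\qquad(d\ge10). \tag{6}$$

Choose a positive integer $b$ such that $h=b\sum\gamma_jz^j$ has integer coefficients, and put $\chi=bz^s-h$. Define $L_g$ like $L$, with $g$ in place of $f$. By (6), $L_g$ vanishes on the multiples of $\chi$. Also, $L(P)=L_g(P)$ whenever $P(1)=0$.

Next we represent large integers by polynomials of small norm modulo $\chi$. The procedure is related to the height reduction for expanding polynomials studied in [2]. Let $a$ be an integer with $0\le a<2^\beta$, and let $y_0=az^{s\beta}$. For $j=0,\dots,\beta-1$, divide each coefficient of $y_j$ by $b$, rounding towards zero, and write

$$y_j=by_j'+y_j'',\qquad y_{j+1}=hy_j'/z^s.$$

We have $\deg h<s$ and $\|h\|\le b/2$. By induction, $y_j$ is an integer polynomial divisible by $z^{s(\beta-j)}$, with degree at most $s\beta$ and norm less than $2^{\beta-j}$. In particular, $y_\beta=0$. Since $y_j-y_j''-y_{j+1}=\chi y_j'/z^s$, the polynomial $R_a=\sum_jy_j''$ satisfies

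$$R_a\equiv az^{s\beta}\pmod\chi. \tag{7}$$

It has degree at most $s\beta$, and its coefficients are at most $b\beta$ in absolute value.

**Proposition 4:** If $f$ has finite rank and is not eventually constant, then D-CNP$_D$ is NP-complete over unweighted trees. This applies to Class 3 for every rational $p$.

*Proof.* For $d\geq 10$, the function $f$ obeys a fixed linear recurrence with rational coefficients. Thus $f(d)$ is computable in time polynomial in $d$, and the problem is in NP.

Given an instance of Vector Sum, read each $a_i$ as an integer in base 6 and take $\beta=3m$. Set $P_i=(1-z^s)R_{a_i}$ for $i=0,\dots,N$, and let all $Q_i$ be zero. Put $x_A=\sum_{i\in A}a_i-a_0$ and $e=10+2s\beta$. The square in (5) vanishes at $z=1$, so (7) gives

$$\Phi(A)=x_A^2\,L_g\big((1-z^s)^2z^{2s\beta}\big)=x_A^2\,\big(g(e)-2g(e+s)+g(e+2s)\big).$$

By (6), the last factor is at least $g(e+2s)>0$. Hence $\Phi(A)\le0$ if and only if $x_A=0$. As $s$ and $b$ are constants, all degrees and norms are polynomial in $m$. Corollary 1 completes the reduction. □

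### 3.4 Functions of infinite rank

Let $f$ be computable and of infinite rank. Then $f$ is not eventually constant, so it is positive everywhere and $L(1)>0$.

The form $L(PQ)$ may be indefinite. It nevertheless admits arbitrarily many mutually orthogonal integer polynomials $\varepsilon$ with $L(\varepsilon^2)\ne0$, starting with the constant 1. Indeed, let $W$ be the span of those already chosen, so that $\mathbb Q[z]=W\oplus W^\perp$. If $L(P^2)=0$ for all $P\in W^\perp$, then the form vanishes on $W^\perp$ by polarisation, and its rank is finite. A further polynomial therefore exists, and it can be found by enumeration.

We reduce from Multicoloured Clique, which is W[1]-hard in the parameter $\kappa$ (see [7]). The input is a graph on the nodes $1,\dots,\nu$, partitioned into $V_1,\dots,V_\kappa$. The question is whether some clique contains a node of each class.

Form $k=\kappa+\binom\kappa2$ groups of *items*, numbered $1,\dots,k$. One group holds the nodes of each $V_a$, and one holds the edges between each pair $V_a,V_b$. We may assume that no group is empty. Let $j(i)$ be the group of item $i$.

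For the ordered pairs $(a,b)$ with $a\ne b$, choose polynomials $\varepsilon_{ab}$ as above, orthogonal to each other and to 1. Let $\eta_{ab}=L(\varepsilon_{ab}^2)$, and let $s_{ab}$ be its sign. Define integers $x_{i,ab}$ as follows.

- If item $i$ is a node $v\in V_a$, then $x_{i,ab}=v$ for every $b\ne a$.
- If item $i$ is an edge $vv'$ with $v\in V_a$ and $v'\in V_b$, then $x_{i,ab}=-s_{ab}v$ and $x_{i,ba}=-s_{ba}v'$.
- All other values are zero.

Let $\Omega$ be the least positive integer with $L(1)\Omega^2>k^2\nu^2\sum|\eta_{ab}|$, and set

$$P_0=\Omega\sum_{j=1}^k(k+1)^j,\qquad P_i=\Omega(k+1)^{j(i)}+\sum_{a\ne b}x_{i,ab}\,\varepsilon_{ab},\qquad Q_i=\sum_{a\ne b}(s_{ab}-1)\,x_{i,ab}^2\,\varepsilon_{ab}^2.$$

**Proposition 5:** If $f$ is computable and has infinite rank, then a polynomial algorithm for D-CNP$_D$ over unweighted trees implies FPT = W[1].

*Proof.* For $|A|=k$, put $y_A=\sum_{i\in A}(k+1)^{j(i)}-\sum_{j=1}^k(k+1)^j$. Orthogonality gives

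$$\Phi(A)=L(1)\Omega^2y_A^2+\sum_{a\ne b}\Big[\eta_{ab}\Big(\sum_{i\in A}x_{i,ab}\Big)^2+(|\eta_{ab}|-\eta_{ab})\sum_{i\in A}x_{i,ab}^2\Big].$$

Each bracket is at least $-|\eta_{ab}|k^2\nu^2$, so $y_A\ne0$ implies $\Phi(A)>0$. By uniqueness of expansions in base $k+1$, we have $y_A=0$ exactly when $A$ contains one item of each group.

In that case, let $v$ be the node chosen in $V_a$. Let $\bar v$ be the end in $V_a$ of the edge chosen between $V_a$ and $V_b$. The bracket for $(a,b)$ equals

$$\eta_{ab}(v-s_{ab}\bar v)^2+(|\eta_{ab}|-\eta_{ab})(v^2+\bar v^2)=|\eta_{ab}|(v-\bar v)^2.$$

Hence $\min\Phi\le0$ if and only if the required clique exists.

The degrees of the polynomials are bounded by a computable function of $\kappa$. Their norms are bounded by such a function times $\nu^2$. Corollary 1 thus produces the tree and the target $Z$ in time $\phi(\kappa)\nu^{\mathcal O(1)}$ for a computable $\phi$. A polynomial algorithm for D-CNP$_D$ would make Multicoloured Clique fixed-parameter tractable. □

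Since P = NP implies FPT = W[1], Propositions 4 and 5 prove Theorem 1(b).

### 3.5 Class 2: $f(d)=M-d$

We now allow arbitrary edge weights and deletion costs, and we root the tree. By Wiener's edge formula [16], a component with $s$ nodes has cost

$$M\binom s2-\sum_ew_e\,m_e(s-m_e), \tag{8}$$

where $e$ runs over its edges and $m_e$ is the number of its nodes below $e$. Once $s$ is fixed, the edges can be charged one at a time. No sum of distances is then needed as an index.

Consider a subtree formed by a node $a$ and the full subtrees of some of its children. For deletion sets of total cost $k$ in this subtree, define:

$E(k)$ := the minimum objective value when $a$ is deleted;

$F(s,m,k)$ := the minimum, when the component of $a$ has $m$ nodes, of the cost of the other components minus $\sum w_em_e(s-m_e)$, the sum running over the edges of the component of $a$. Here $1\le m\le s\le n$.

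For the single node $a$ we have $E(k_a)=0$ and $F(s,1,0)=0$, and all other entries are $\infty$. Write $E_b$ and $F_b$ for the functions of the full subtree at $b$. By (8), the optimal value for that subtree with deletion cost $k$ is

$$C_b(k)=\min\Big\{E_b(k),\ \min_s\Big(F_b(s,s,k)+M\binom s2\Big)\Big\}.$$

Adding the subtree of a child $b$ of $a$ gives the new functions

$$E'(k)=\min_q\{E(k-q)+C_b(q)\}, \tag{9a}$$

$$F'(s,m,k)=\min_{q,j}\big\{F(s,m,k-q)+E_b(q),\ \ F(s,m-j,k-q)+F_b(s,j,q)-w_{ab}\,j(s-j)\big\}. \tag{9b}$$

**Proposition 6:** Class 2 over trees can be solved with $\mathcal O((K+1)^2n^3)$ arithmetic operations. For unit deletion costs this is $\mathcal O(n^5)$, whatever the edge weights.

*Proof.* If $a$ is deleted, the subtree at $b$ is independent of the rest, which gives (9a). Otherwise, either $b$ is deleted, or it brings $j$ nodes into the component of $a$ through the edge $ab$. These are the two options in (9b). The optimum is $\min_{k\le K}C_r(k)$, where $r$ is the root.

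For fixed $s,k,q$, the work in a merge is proportional to the product of the two subtree sizes. These products sum to at most $\binom n2$, since each pair of nodes is brought together once. With unit deletion costs we may assume $K\le n$. □

## 4 D-CNP over graphs with bounded tree-width

Assume that $f(d)=f(l+1)$ for all finite $d>l$. As in [3], we count nodes according to their distances to a separator, and we use the objective value as an index. We also guess the distances between the nodes of a bag, a device similar to the one used for length-bounded cuts in [9].

A tree decomposition of width at most $t$ can be found in time $n^{\mathcal O(t)}$ [4]. It can be made *nice* in polynomial time (see [7]). The root and the leaves then have empty bags. Every other bag either introduces one node, forgets one node, or joins two children with the same bag, and the root is treated in the same way. Each node of $G$ is forgotten exactly once.

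For a vertex $b$ of the decomposition, let $X_b$ be its bag and let $W_b$ be the set of nodes forgotten at or below $b$. All neighbours of $W_b$ lie in $W_b\cup X_b$.

### 4.1 Recursion functions and initial conditions

In Sections 4.1 and 4.2, every finite length larger than $l$ is replaced by $l+1$, including the results of additions. This truncation is compatible with sums and minima, and it does not change the value of $f$.

Fix $S\subseteq V$. A path of $G$ is *internal* at $b$ if all its nodes other than its ends lie in $W_b\setminus S$. The *profile* of $v\in W_b\setminus S$ is the vector $\pi_v$, where $\pi_v(x)$ is the minimum length of an internal path from $v$ to $x\in X_b$. The *label* of $b$ is the tuple $(D,I,h,z)$, where:

- $D(x,y)$ is the distance in the whole graph $G-S$ between $x,y\in X_b$. It is $\infty$ if $x$ or $y$ belongs to $S$, even when $x=y$.
- $I(x,y)$ is the minimum length of an internal path between distinct $x,y\in X_b$.
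- $h(\pi)$ is the number of nodes of $W_b\setminus S$ with profile $\pi$.
- $z$ is the contribution to $C(G-S)$ of the pairs contained in $W_b\setminus S$.

A profile has at most $t$ finite entries. To see this, let $B$ be the component of $v$ in $G[W_b]$. The bags meeting $B$ form a subtree strictly below $b$. Every neighbour of $B$ in $X_b$ appears in this subtree, and hence in its top bag. That bag also contains a node of $B$, so $B$ has at most $t$ neighbours in $X_b$.

There are thus at most $(t+1)(l+2)^t$ possible profiles. Moreover, $z=\sum_{d=1}^{l+1}n_df(d)$ with integers $0\le n_d\le n^2$. We consider only tuples that obey these restrictions and have $0\le h(\pi)\le n$. Their number is at most

$$(l+3)^{2(t+1)^2}\,(n+1)^{(t+1)(l+2)^t}\,(n^2+1)^{l+1}=n^{\mathcal O(t(l+2)^t)}. \tag{10}$$

Splitting a shortest path at its first node in $X_b$ shows that, in $G-S$,

$$d_{vy}=\min_{x\in X_b}\{\pi_v(x)+D(x,y)\}\qquad(v\in W_b\setminus S,\ y\in X_b). \tag{11}$$

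The recursion functions are

$F_b(D,I,h,z)$ := the minimum deletion cost of a subset of $W_b$ for which the subtree at $b$ can be labelled according to the relations of Section 4.2, with label $(D,I,h,z)$ at $b$.

At a leaf, the only allowed label has empty matrices, $h=0$ and $z=0$. Its value is 0.

### 4.2 Recursion relations

*Introduce operation.* Let $b$ have the child $c$, with $X_b=X_c\cup\{x\}$. The node $x$ has no neighbour in $W_b$. We require that $D_c$ and $I_c$ be the restrictions of $D_b$ and $I_b$, and that $I_b(x,y)=w_{xy}$, or $\infty$ if there is no such edge. The counts $h_b$ are obtained by extending each profile with $\pi(x)=\infty$. Finally, $z_b=z_c$.

*Forget operation.* Let $X_c=X_b\cup\{x\}$. We require that $D_b$ be the restriction of $D_c$, and we distinguish two cases.

If $x$ is deleted, the row and column of $x$ in $D_c$ are $\infty$. We obtain $I_b$ and $h_b$ by dropping the coordinate $x$, and $z_b=z_c$.

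If $x$ is kept, then $D_c(x,x)=0$ and, for $y,y'\in X_b$,

$$D_c(x,y)=D_c(y,x)=\min_{x'\in X_b}\{I_c(x,x')+D_b(x',y)\}, \tag{12a}$$

$$I_b(y,y')=\min\{I_c(y,y'),\ I_c(y,x)+I_c(x,y')\}\qquad(y\neq y'), \tag{12b}$$

$$z_b=z_c+\sum_\pi h_c(\pi)\,f\Big(\min_{x'\in X_c}\{\pi(x')+D_c(x',x)\}\Big). \tag{12c}$$

To obtain $h_b$, replace each profile $\pi$ by $y\mapsto\min\{\pi(y),\pi(x)+I_c(x,y)\}$, and add one node with profile $I_c(x,\cdot)$. This update and (12b) hold because an internal path at $b$ either avoids $x$ or splits at $x$ into two internal paths at $c$. Equations (12a) and (12c) follow from (11), applied at $b$ and at $c$ respectively.

*Join operation.* Let $b$ have the children $c$ and $c'$. We require $D_b=D_c=D_{c'}$, $I_b=\min\{I_c,I_{c'}\}$, $h_b=h_c+h_{c'}$ and

$$z_b=z_c+z_{c'}+\sum_{\pi,\pi'}h_c(\pi)\,h_{c'}(\pi')\,f\Big(\min_{x,y\in X_b}\{\pi(x)+D_b(x,y)+\pi'(y)\}\Big). \tag{13}$$

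These relations hold because $W_c$ and $W_{c'}$ are disjoint and not adjacent. For (13), split a path between them at its first and last nodes in $X_b$.

In all three cases, an entry of $F_b$ is the minimum sum of the children's entries over the choices that satisfy the relations. We add $k_x$ when a forgotten node $x$ is deleted.

*Proof of Theorem 1(a).* Fix $S$, that is, fix the decision at every forget operation. We have seen that the true labels satisfy the relations.

No other labelling of the whole decomposition does so. First, the relations determine $I$ and $h$ from the leaves upwards, without reference to $D$. Next, they determine $D$ from the empty root bag downwards. Finally, they determine $z$ from the leaves upwards.

Hence the component $z$ at the root equals $C(G-S)$. The optimum is the least $z$ among the root labels whose value is at most $K$, and backtracking gives an optimal set. Each operation examines at most all triples of labels, so (10) gives the running time. □

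### 4.3 A lower bound for Class 1

We now encode about $(l/20)^t$ independent equations in an unweighted graph of tree-width at most $t$. Let $l\ge80$ and write $l=2\lambda+2+\theta$ with $\theta\in\{0,1\}$. Put $h=\lfloor l/20\rfloor$ and $J=\{-h,\dots,h\}$. We write $[\cdot]$ for the indicator of a condition.

**An orthogonal family.** For $x,y\in\mathbb Z^J$, let

$$\beta(x,y)=\sum_{\xi+\xi'\le\theta}x(\xi)y(\xi'),\qquad \bar\beta(x,y)=\sum_{\xi+\xi'>\theta}x(\xi)y(\xi').$$

On vectors whose entries sum to zero, $\bar\beta=-\beta$. Let $\mathbf e_\xi$ denote the unit vectors. For $a=2,\dots,h$, put

$$x_a=\mathbf e_{\theta-a}-\mathbf e_{\theta-a+1},\qquad y_a=\mathbf e_a-\mathbf e_1.$$

We have $\beta(x_a,\mathbf e_\xi)=[\xi=a]$. Moreover, $x_a$ is supported on $\xi\le0$ and $y_a$ on $\xi\ge1$. Hence $\beta(x_a,x_b)=\beta(y_a,y_b)=0$ and $\beta(x_a,y_b)=[a=b]$, so that

$$\beta(x_a+y_a,\,x_b+y_b)=\bar\beta(x_a-y_a,\,x_b-y_b)=2[a=b].$$

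On $\mathbb Z^{J^t}$, consider the symmetric form $B=\beta\otimes\bar\beta\otimes\dots\otimes\bar\beta$. Explicitly, $B(x,y)$ sums $x(\xi)y(\xi')$ over all $\xi,\xi'\in J^t$ with $\xi_1+\xi_1'\le\theta$ and $\xi_j+\xi_j'>\theta$ for every $j\ge2$.

List the $R=(h-1)^t$ vectors

$$(x_{a_1}+y_{a_1})\otimes(x_{a_2}-y_{a_2})\otimes\dots\otimes(x_{a_t}-y_{a_t})$$

as $\varepsilon_1,\dots,\varepsilon_R$. Each has entries in $\{0,\pm1\}$ summing to zero, and $B(\varepsilon_r,\varepsilon_{r'})=2^t[r=r']$.

Take an instance of Vector Sum. Divide its coordinates into $R$ blocks, possibly empty, of size at most $\lceil m/R\rceil$. Let $b_{ir}$ be block $r$ of $a_i$ read in base 6, and put $p_i=\sum_rb_{ir}\varepsilon_r$ for $i=0,\dots,N$. Then

$$\Psi(A):=\tfrac12B\Big(\sum_{i\in A}p_i-p_0,\ \sum_{i\in A}p_i-p_0\Big)=2^{t-1}\sum_r\Big(\sum_{i\in A}b_{ir}-b_{0r}\Big)^2 \tag{14}$$

is non-negative, and it vanishes exactly when $\sum_{i\in A}a_i=a_0$. All entries of the $p_i$ are at most $\Lambda=R\,6^{\lceil m/R\rceil}$ in absolute value.

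**The graph.** The *skeleton* has terminals $s_1,\dots,s_t$, nodes $u_1,\dots,u_N$ adjacent to $s_1$, and a node $v_{i\xi}$ for every $i\in\{1,\dots,N\}$ and $\xi\in J^t$. From $v_{i\xi}$ start $t$ paths with new inner nodes, called *legs*. One leg has length $\lambda+\xi_1-1$ and ends at $u_i$. For each $j\ge2$, one leg has length $\lambda+\xi_j$ and ends at $s_j$.

The graph $G^0$ is obtained by attaching $\mu_i(\xi)=\Lambda+p_i(\xi)$ leaves to each $v_{i\xi}$. We call these the *leaves of item $i$*. Every item has exactly $\Lambda|J|^t$ leaves.

Below, $|A|=k$, and "const" denotes a number independent of $A$. Two nodes are *close* if their distance is at most $l$.

**Proposition 7:** We have $C(G^0_A)=\text{const}+\Psi(A)+\sum_{i\in A}c_i$, for integers $c_i$ whose absolute values and computation time are polynomial in the size of $G^0$.

*Proof.* Every permutation of the items induces an automorphism of the skeleton, and leaves do not affect other distances. Hence the number of close pairs within the skeleton is constant.

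For the same reason, consider the close pairs formed by a leaf of item $i$ and either a skeleton node or another leaf of item $i$. Their number depends only on $i$ and on whether $i\in A$. Both values can be found by breadth-first search.

Now take a leaf at $v_{i\xi}$ and a leaf at $v_{i'\xi'}$, with $i\ne i'$. Every leg has length at least $\lambda-h-1\ge0.45\,l-2.5>l/3$. A path of length at most $l$ between the two leaves therefore uses exactly two legs and passes through one terminal $s_j$. The path through $s_j$ has length $2\lambda+2+\xi_j+\xi_j'$, which is at most $l$ exactly when $\xi_j+\xi_j'\le\theta$.

For $j\ge2$ this path always exists. For $j=1$ it exists exactly when $i,i'\in A$. The leaves of the two items thus form $\text{const}+[i,i'\in A]\,B(\mu_i,\mu_{i'})$ close pairs.

Let $\mathbf 1$ be the all-ones vector. Expanding by bilinearity gives

$$\sum_{i<i'\in A}B(\mu_i,\mu_{i'})=\text{const}+\Psi(A)+\sum_{i\in A}\Big((k-1)\Lambda B(\mathbf 1,p_i)+B(p_0,p_i)-\tfrac12B(p_i,p_i)\Big).$$

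The last summands are integers, because $B(p_i,p_i)$ is even. Their absolute values are at most $(k+1)(\Lambda|J|^t)^2$. □

It remains to cancel the numbers $c_i$. A *corrector* at $u_i$ consists of two new children and two new grandchildren of $u_i$. It is *balanced* if the grandchildren have different parents, and *unbalanced* otherwise. Let $Q=\max|c_i|$. The graph $G$ is obtained from $G^0$ by giving each $u_i$ exactly $2Q$ correctors, of which $Q+c_i$ are unbalanced.

**Proposition 8:** We have $C(G_A)=\text{const}+\Psi(A)$. The graph $G$ has tree-width at most $t$, and it is a tree when $t=1$.

*Proof.* If $i\notin A$, the correctors at $u_i$ are cut off. A balanced one then contains two close pairs, and an unbalanced one contains three. Together they contribute $\sum_{i\notin A}(5Q+c_i)=\text{const}-\sum_{i\in A}c_i$.

Now consider a corrector node at $u_i$ with $i\in A$.

- It is within distance 6 of every corrector node of an item of $A$.
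- It is within distance $\lambda+h+4\le l$ of all $k\Lambda|J|^t$ leaves of the items of $A$.
- It is close to no leaf of an item outside $A$, since a path to such a leaf contains at least three legs.
- By symmetry, the number of skeleton nodes close to it depends only on its depth below $u_i$.

These nodes therefore contribute a constant, and the formula follows from Proposition 7.

For $t=1$, the graph is a tree by construction. For $t\ge2$, remove the leaves and correctors and replace each leg by an edge. The resulting graph has a decomposition of width $t$ with three levels of bags: $\{s_1,\dots,s_t\}$, then $\{s_1,\dots,s_t,u_i\}$, then $\{s_2,\dots,s_t,u_i,v_{i\xi}\}$. Subdividing edges and attaching trees preserves this bound. □

### 4.4 Results

Apply Proposition 1 to $G$. The constant in Proposition 8 is found by evaluating one set $A$. By (14), we obtain an unweighted instance of D-CNP$_D$ of tree-width at most $t$ that is equivalent to the instance of Vector Sum. Since $R$, $|J|^t$ and $t$ are at most $l^t$, its size and construction time are at most

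$$\big(m\,l^t\,6^{\lceil m/R\rceil}\big)^c \tag{15}$$

for an absolute constant $c$.

*Proof of Theorem 2.* Choose $0<\gamma\le1/80$ with $6^{40c\gamma}<2^{\delta_0}$, and let $l_0=\lceil1/\gamma\rceil$. Fix $t\ge1$ and $l\ge l_0$. We have $R\ge(l/40)^t$, which gives

$$1/R\le40\gamma\qquad\text{and}\qquad(\gamma l)^t\le40\gamma R.$$

For fixed $l$ and $t$, the bound (15) is $\mathcal O(m^c6^{cm/R})$. Building the instance and running an $\mathcal O(n^{(\gamma l)^t})$ algorithm on it would thus solve Vector Sum in time $m^{\mathcal O(1)}6^{40c\gamma m}=\mathcal O(2^{\delta_0m})$. This contradicts ETH. □

*Proof of Theorem 3.* The first two cases are Propositions 3 and 4. For Class 1, membership in NP is clear. Take $t=1$ and $l=20(m+3)$. Then $R\ge m$, so (15) is polynomial in $m$, and the instance is a tree. □

**Remark 1:** The bound for $t=2$ also applies to the edge-weighted two-terminal series-parallel graphs considered in [3]. Complete the graph to a 2-tree, which is a graph of that kind, and give the added edges weight $l+1$. No objective value changes.

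Table 1 summarises the results.

| Distance function | Graphs | $w_{ij}$ | $k_i$ | Complexity |
|---|---|---|---|---|
| constant beyond $l$ | tree-width $\le t$ | $>0$ | $>0$ | $n^{\mathcal O(t(l+2)^t)}$ |
| computable, not eventually constant | trees | $=1$ | $=1$ | not polynomial unless FPT = W[1] |
| Class 1, fixed $l\ge l_0$ | tree-width $\le t$ | $=1$ | $=1$ | not $\mathcal O(n^{(\gamma l)^t})$ under ETH |
| Class 1, $l$ in the input | trees | $=1$ | $=1$ | NP-complete |
| Class 2 | trees | $>0$ | $=1$ | $\mathcal O(n^5)$ |
| Class 3, rational $p$ | trees | $=1$ | $=1$ | NP-complete |
| $1/d$ | trees | $=1$ | $=1$ | NP-complete |

Table 1: Complexity of the D-CNP with unit pair weights.

## 5 Conclusions

Assuming FPT ≠ W[1], a fixed computable distance function gives a polynomial D-CNP with unit pair weights over trees exactly when it is eventually constant. The same criterion holds at every fixed tree-width, with or without edge weights and deletion costs. For Class 1 with large $l$, the best exponent under ETH is $\Theta(l)^t$. We have not tried to improve the constant factors in the exponents of [3].

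Two questions remain. For a general function of infinite rank, our hardness result rests on FPT ≠ W[1], and it would be useful to characterise the functions that give an NP-hard problem. Also, our trees contain nodes of large degree, so the proofs do not settle the case of bounded degree.

## References

[1] B. Addis, M. Di Summa, and A. Grosso. Identifying critical nodes in undirected graphs: complexity results and polynomial algorithms for the case of bounded treewidth. *Discrete Applied Mathematics*, 161:2349–2360, 2013.

[2] S. Akiyama, P. Drungilas, and J. Jankauskas. Height reducing problem on algebraic integers. *Functiones et Approximatio Commentarii Mathematici*, 47:105–119, 2012.

[3] R. Aringhieri, A. Grosso, P. Hosteins, and R. Scatamacchia. Polynomial and pseudo-polynomial time algorithms for different classes of the Distance Critical Node Problem. *Discrete Applied Mathematics*, 253:103–121, 2019.

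[4] S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM Journal on Algebraic and Discrete Methods*, 8:277–284, 1987.

[5] H. Aziz, S. Gaspers, and K. Najeebullah. Weakening covert networks by minimizing inverse geodesic length. In *Proceedings of IJCAI*, pages 779–785, 2017.

[6] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*. MIT Press, third edition, 2009.

[7] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[8] M. Di Summa, A. Grosso, and M. Locatelli. Complexity of the critical node problem over trees. *Computers & Operations Research*, 38:1766–1774, 2011.

[9] P. Dvořák and D. Knop. Parameterized complexity of length-bounded cuts and multicuts. *Algorithmica*, 80:3597–3617, 2018.

[10] S. Gaspers and J. Lau. Minimizing and computing the inverse geodesic length on trees. In *Proceedings of ISAAC*, article 59, 2019. arXiv:1811.03836.

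[11] H. Hosoya. On some counting polynomials in chemistry. *Discrete Applied Mathematics*, 19:239–257, 1988.

[12] P. Hosteins and R. Scatamacchia. The stochastic critical node problem over trees. *Networks*, 76:381–401, 2020.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[14] D. Knop, N. Melissinos, and M. Vasilakis. Parameterized Critical Node Cut revisited. In *Proceedings of SWAT*, article 25, 2026. arXiv:2506.23363.

[15] A. Veremyev, O. A. Prokopyev, and E. L. Pasiliao. Critical nodes for distance-based connectivity and related problems in graphs. *Networks*, 66:170–195, 2015.

[16] H. Wiener. Structural determination of paraffin boiling points. *Journal of the American Chemical Society*, 69:17–20, 1947.
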